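# The ELBO's Lengthscale Is Only as Long as Your Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting the covariance of a Gaussian approximate posterior is known to bias the signal-to-noise ratio learned by the evidence lower bound (ELBO). We ask what it does to the kernel lengthscale. We study Bayesian linear regression with at least as many random Fourier features as observations, on univariate data from a Gaussian process with a radial basis function (RBF) kernel. We prove that diagonal, low-rank plus diagonal, and low-rank covariances all learn the same wrong lengthscale as the dataset grows. The error is set by the *tails of the input distribution*, and we find it exactly for power-law, stretched-exponential, and Gaussian tails. For bounded inputs, the learned lengthscale collapses: it is asymptotically the true one divided by $\sqrt{\log\log N}$. An arbitrarily small change to the input distribution can therefore move the limit to any value below the truth.

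## 1 INTRODUCTION

The evidence selects a kernel by weighing data fit against a log-determinant complexity penalty. The ELBO is a cheaper substitute, but its slack depends on the hyperparameters and so biases their estimates (Turner and Sahani, 2011).

Harvey, Pleiss, and Hughes (2026), hereafter HPH, found the direction of this bias for the signal-to-noise ratio (SNR) in Bayesian linear regression. Relative to a full-rank update, a diagonal (D) or low-rank plus diagonal (LRD) update lowers the SNR, and a low-rank (LR) update with small jitter raises it. Their theorems hold the features fixed. However, the fits in their Fig. 2 also learn the lengthscale of the features from the ELBO. Which lengthscale does it choose?

In this paper, we answer this question in the large-sample limit of their RBF experiment. We first show that the ELBO's complexity penalty is asymptotically blind to the lengthscale (Sec. 3). We then compute the resulting limit for unbounded inputs (Sec. 4) and the rate of collapse for bounded inputs (Sec. 5). Table 1 summarizes the results.

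| Input distribution | Learned $\hat\ell$ divided by true $\ell^\star$ |
|---|---|
| Student-$t$, $\nu$ degrees of freedom | $\to\sqrt{(\nu+1)/(2\nu+1)}$ |
| Laplace or logistic | $\to1/\sqrt2$ |
| Normal with standard deviation $\ell^\star$, as in HPH | $\to$ a constant $\approx0.694$ |
| Uniform on any interval | $\sim1/\sqrt{\log\log N}$ |

*Table 1.* **The limit depends on the inputs' tails, but not on the true SNR or on the choice among D, LRD, and LR.**

## 2 BACKGROUND

**Data.** Inputs $x_1,\dots,x_N\in\mathbb R$ are i.i.d. from a distribution $\mu$ with density $p$. Targets are $y_i=\sigma_f^\star f(x_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma_n^{\star2})$. The function $f$ is an independent zero-mean Gaussian process with kernel $K_{\ell^\star}$, where $K_\ell(x,x')=e^{-(x-x')^2/2\ell^2}$.

**Model.** We take $w\sim\mathcal N(0,I_R)$ and $y\mid w\sim\mathcal N(\sigma_f\Phi w,\sigma_n^2I_N)$, with random Fourier features (Rahimi and Recht, 2007),
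$$\Phi_{ir}=\sqrt{2/R}\,\cos(\omega_rx_i/\ell+\varphi_r).$$
The frequencies $\omega_r\sim\mathcal N(0,1)$ and phases $\varphi_r\sim\mathrm{Unif}[0,2\pi)$ are drawn once, independently. We write $\rho=\sigma_f^2/\sigma_n^2$, with true value $\rho^\star>0$, and $t=\rho N$. The posterior precision is $\Lambda=I+\rho\Phi^\top\Phi$.

**Approximate Posterior.** We use the Gaussian families parameterized by HPH. The first $k$ weights have an arbitrary joint Gaussian law. Given these, the others are independent with affine means. Their conditional variances are free for LRD, and equal a fixed jitter $\epsilon>0$ for LR. The D family is LRD with $k=0$, and the full-rank (FR) family has $k=R$.

**Profiled ELBO.** The optimal $q$ matches the posterior marginal of the first $k$ weights and the conditional mean of the rest. For LRD, its conditional variances are $1/\Lambda_{rr}$ (HPH, Thms. 5 and 9). After substituting this $q$ and optimizing $\sigma_n$ at fixed $\rho$, maximizing the ELBO is equivalent to minimizing
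$$\mathcal L(t,\ell)=N\log\frac{Q}{\|\varepsilon\|^2}+\mathrm{pen},\qquad Q=y^\top(I+\rho\Phi\Phi^\top)^{-1}y.$$
Dividing by $\|\varepsilon\|^2$ only shifts the objective. Let $d_r=(\Phi^\top\Phi)_{rr}$, and let $\Lambda_{22}$ be the block of $\Lambda$ with indices above $k$. Up to a constant,
$$\mathrm{pen}=\log\frac{\det\Lambda}{\det\Lambda_{22}}+\begin{cases}\sum_{r>k}\log(1+\rho d_r)&\text{(D, LRD, FR)},\\ \epsilon\sum_{r>k}\rho d_r&\text{(LR)}.\end{cases}\tag{1}$$

**Asymptotic Regime.** Unless stated otherwise, $N\to\infty$ with $R\ge N$ and $\limsup k/R<1$. Fix any $\bar\rho>\rho^\star$ and $\bar\ell>\ell^\star$. The estimate $(\hat t,\hat\ell)$ is any global minimizer of $\mathcal L$ over the search range
$$0\le\rho\le\bar\rho,\qquad \bar\ell/\log N\le\ell\le\bar\ell.$$
Limits of random quantities are in probability, and "whp" means with probability tending to one.

## 3 ANALYZING THE LENGTHSCALE WITH THE FITTING COST

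Let $H_\ell$ be the reproducing kernel Hilbert space of $K_\ell$, with norm $\|\cdot\|_\ell$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. We define the *fitting cost*
$$A(t,\ell)=\min_{u\in H_\ell}\big\{t\|f-u\|_\mu^2+\|u\|_\ell^2\big\}.$$
Set $\alpha=1-k/R$ for D and LRD, and $\alpha=\epsilon(1-k/R)$ for LR. The ELBO is governed by
$$M(t,\ell)=\frac{N\rho^\star A(t,\ell)}{t}+\alpha t.$$

**Theorem 1 (The ELBO picks the lengthscale by fitting cost alone).** *Suppose $\mu$ has a finite moment of some positive order. Then whp the search range contains a point $\tilde\ell$ with $\tilde\ell\le\hat\ell\le(1+1/\log N)\tilde\ell$ and*
$$M(\hat t,\tilde\ell)\le\big(1+O(1/\log N)\big)\inf M,$$
*where the infimum is over the search range.*

*Proof Sketch.* The sum in Eq. (1) is close to $\alpha t$ at every lengthscale. The log determinants and the gain from fitting noise are of smaller order. Proof in App. B.

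The penalty $\alpha t$ does not involve $\ell$, and the covariance structure enters only through $\alpha$. It remains to understand $A$.

The following picture guides the proofs. Take $\ell^\star=1$. Following $f$ with a function in $H_\ell$, $\ell<1$, costs
$$\frac1{\ell\sqrt{2\pi(1-\ell^2)}}\tag{2}$$
in squared norm per unit length. But $f$ is analytic, so an accurate fit must also follow it for some distance *beyond* the data. A shorter lengthscale reduces that distance. The tails of $\mu$ decide how much this saving matters.

## 4 UNDERESTIMATING THE LENGTHSCALE

In this section, $p$ is continuous and positive on $\mathbb R$, and tail conditions refer to $|x|\to\infty$.

### 4.1 Gaussian Tails

**Theorem 2 (Gaussian tails give a limit below $\ell^\star/\sqrt2$).** *Suppose $-\log p(x)\sim x^2/2s^2$. Then $\hat\ell\to\ell_s$, the unique solution in $(0,\ell^\star)$ of*
$$\frac{2\ell^2}{\ell^{\star2}-\ell^2}=\frac{\tanh\theta}{\theta}+\frac1{\cosh^2\theta},\qquad\sinh\theta=\frac{\ell}{2s}.\tag{3}$$
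*As $s$ runs from $0$ to $\infty$, $\ell_s$ increases continuously from $0$ to $\ell^\star/\sqrt2$.*

*Proof Sketch.* For Gaussian inputs, Hermite functions diagonalize the kernel. Summing the contributions of the fitted modes shows that $A^2$ is asymptotically proportional to $\log t/\big((\ell^{\star2}-\ell^2)\,\theta\tanh\theta\big)$. Proof in App. C.

The data in HPH have $s=\ell^\star=1$, for which Eq. (3) gives $\ell_s\approx0.694$.

### 4.2 Heavy Tails

**Theorem 3 (Heavier tails give longer lengthscales).** *Let $a>0$.*

*(a) If $-\log p(x)\sim a|x|^\beta$ with $0<\beta<2$, then $\hat\ell\to\ell^\star/\sqrt2$.*

*(b) If $p(x)\sim a|x|^{-\nu-1}$ with $\nu>0$, then $\hat\ell\to\ell^\star\sqrt{(\nu+1)/(2\nu+1)}$.*

*Proof Sketch.* The data now spread much farther than the kernel can extrapolate, so $A$ is asymptotically an integral of local costs. Proof in App. C.

## 5 COLLAPSING THE LENGTHSCALE

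### 5.1 Bounded Inputs

**Theorem 4 (Bounded inputs drive the lengthscale to zero).** *Suppose $p$ lies between two positive constants on a bounded interval and vanishes elsewhere. Then*
$$\hat\ell\,\sqrt{\log\log N}\to\ell^\star.$$

*Proof Sketch.* The fit resolves about $n$ Taylor coefficients, where $n\log(n\ell^2)\approx\log t$. In the picture of Sec. 3, it follows $f$ over a length $2\ell\sqrt n$, which cancels the factor $1/\ell$ in Eq. (2). Only the weak dependence of $n$ on $\ell$ then resists a shorter lengthscale. Proof in App. D.

### 5.2 Consequent Sensitivity to the Tails

**Corollary 5 (Every underestimate occurs).** *For every $v\in[0,\ell^\star)$, there are input distributions arbitrarily close to $\mathcal N(0,1)$ in total variation for which $\hat\ell\to v$.*

*Proof.* The limits in Thms. 2–4 cover $[0,\ell^\star)$. Outside a large interval, replace the normal density by the corresponding tail, or by zero, and renormalize. ∎

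**Implications.** For the SNR, HPH found that LRD and LR updates err in opposite directions. For the lengthscale, they have the same limit. Raising the rank to $k=0.99R$ does not change it.

## 6 DISCUSSION AND RELATED WORK

**Is the lengthscale simply hard to identify?** Not for the Gaussian inputs of HPH. With enough features to make the kernel approximation negligible, the evidence recovers it.

**Theorem 6 (The full-rank ELBO is consistent).** *Let $\mu=\mathcal N(0,s^2)$ and $k=R\ge N^5$. Let $\ell$ range over a fixed compact subinterval of $(0,\infty)$ containing $\ell^\star$. Then $\hat\ell\to\ell^\star$.*

*Proof.* See App. E.

The proof of Thm. 2 applies to the same $R$ and the same interval, provided the interval contains $\ell_s$. Our bias is therefore caused by the covariance restriction. It is distinct from the bias that Potapczynski et al. (2021) attribute to using finitely many features.

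**Can tempering correct the lengthscale?** No fixed temperature can. Reweighting the expected log likelihood or the entropy of $q$ multiplies $\rho$ and the terms of Eq. (1) by constants. This changes only $\alpha$ in the proof of Thm. 1.

**What was known about the ELBO?** Besides HPH, the closest work is by Harvey, Petrov, and Hughes (2026). They prove that an isotropic $q$ reverts to the prior variance as $R\to\infty$, which is the mechanism behind our linear penalty. They study lengthscale learning empirically. Odgers et al. (2026) analyze mean-field predictive variance at fixed hyperparameters.

**How does this relate to other ways of learning a kernel?** Minimizing a regularized fitting cost over normalized kernels is the criterion of multiple kernel learning (Lanckriet et al., 2004; Micchelli and Pontil, 2005). Nickisch and Seeger (2011) relate it to the evidence. The constant in Thm. 3(a) is the one suggested by the Cauchy–Schwarz argument of that literature, which weights components by the square root of their power. The other three regimes depart from that prediction.

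Chen et al. (2021) compute the limit of another determinant-free criterion, kernel flow, for a smoothness parameter on the torus. For the RBF lengthscale, Pramanick and Karvonen (2026) prove lower bounds on estimators when the response is deterministic. We know of no earlier exact limit for a lengthscale learned with these variational families.

## 7 CONCLUSION

With many features and a restricted covariance, the ELBO loses the part of Occam's razor that compares lengthscales. Its choice then depends on where the inputs end and on how far the kernel extrapolates past them.

**Limitations.** (1) We treat univariate inputs and the RBF kernel, and omit unbounded inputs with tails lighter than Gaussian. (2) Several limits emerge on logarithmic scales, so they are not numerical predictions for small $N$. We report no experiments. (3) The $k$ leading features are fixed in advance. We do not optimize their choice or treat arbitrary factor covariances. (4) We study global optima over the stated search range, not the path of an optimizer.

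# Appendix

We rescale so that $\ell^\star=\sigma_n^\star=1$. Positive constants $c,C$ may change from line to line.

## A PROPERTIES OF THE FITTING COST

The kernel has Fourier transform $\kappa_\ell(\omega)=\sqrt{2\pi}\,\ell e^{-\ell^2\omega^2/2}$, and $\|u\|_\ell^2=\frac1{2\pi}\int|\mathcal Fu|^2/\kappa_\ell$. Since $\kappa_\ell/\ell$ decreases in $\ell$, for any input measure,
$$A\text{ increases in }t,\qquad A/t\text{ decreases in }t,\qquad\ell A\text{ increases in }\ell.\tag{4}$$
The inequalities $\|u\|_\ell\ge\sup|u|$ and $\|u\|_\ell^2\ge\int u^2/(\sqrt{2\pi}\ell)$ give, by pointwise minimization,
$$A\ge\frac{\|f\|_\mu^2}{1+1/t},\qquad A\ge\int\frac{f(x)^2\,dx}{1/(tp(x))+\sqrt{2\pi}\,\ell}.\tag{5}$$

Let $\iota:H_\ell\to L^2(\mu)$ be the inclusion, $T=\iota^*\iota$, and $\Pi=tT(I+tT)^{-1}$. Then $A=\langle f,(\iota\iota^*+1/t)^{-1}f\rangle_\mu$. For $\ell<1$, let $\Gamma$ be the Fourier multiplier on $H_\ell$ with symbol
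$$\gamma(\omega)=\kappa_1/\kappa_\ell=\ell^{-1}e^{-(1-\ell^2)\omega^2/2}\le1/\ell.$$
The covariance of $f$ is $\iota\Gamma\iota^*$, so
$$\mathbb EA=\operatorname{tr}(\Gamma\Pi),\qquad\operatorname{Var}A=2\operatorname{tr}(\Gamma\Pi\Gamma\Pi)\le2\,\mathbb EA/\ell.\tag{6}$$

The orthonormal Hermite functions $h_j$ satisfy Mehler's formula: for $|z|<1$,
$$\sum_jz^jh_j(x)h_j(x')=\frac{\exp\big(-\frac{1-z}{1+z}\frac{(x+x')^2}4-\frac{1+z}{1-z}\frac{(x-x')^2}4\big)}{\sqrt{\pi(1-z^2)}}.\tag{7}$$
For $\tau\in(0,1]$, put $\zeta=\ell/\sqrt{2\tau}$. Let $(e_j)$ be the orthonormal basis of $H_\ell$ that the isometry $u\mapsto\mathcal Fu/\sqrt{2\pi\kappa_\ell}$ maps to $(-i)^j\sqrt\zeta\,h_j(\zeta\omega)$. For $\tau=1$, this is the Taylor basis $e_j(x)=e^{-x^2/2\ell^2}(x/\ell)^j/\sqrt{j!}$ of Steinwart et al. (2006). Let $P_n$ project onto $e_0,\dots,e_{n-1}$.

**Lemma A.1 (Cost of $n$ modes).** *For $\ell<1$,*
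$$\operatorname{tr}(\Gamma P_n)=\sqrt{\frac{2n}{\pi\tau(1-\ell^2)}}+O(1).$$
*For $\tau=1$, the error is uniform over $0<\ell\le\ell_2$, for each $\ell_2<1$.*

*Proof.* Integrating Eq. (7) on the diagonal against $\gamma$ gives
$$\sum_jz^j\Gamma_{jj}=\big[w(1-z)(1+\xi z)\big]^{-1/2},$$
where $w=\tau(1-\ell^2)+\ell^2$, $w(1+\xi)=2\tau(1-\ell^2)$, and $|\xi|<1$.

Let $c_j$ be the coefficients of $(1-z)^{-1/2}$. They decrease, and they satisfy $\sum_{j\le n}c_j=2\sqrt{n/\pi}+O(1)$ and $\sum_{j\le n}c_{n-j}c_j=1$. With $S_j=\sum_{i\le j}c_i(-\xi)^i$, we have
$$\sqrt w\,\operatorname{tr}(\Gamma P_{n+1})=\sum_{j\le n}c_{n-j}S_j.$$
An alternating series bound for $\xi\ge0$, and a geometric one for $\xi<0$, give $|S_j-(1+\xi)^{-1/2}|\le c_j\max\{1,(1+\xi)^{-1}\}$. Substituting proves the claim. ∎

**Lemma A.2 (Log determinants are sublinear).** *If $\int|x|^m d\mu\le C_0$ for some $m>0$, then on the search range*
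$$\log\det(I+tT)\le C(1+t)^{1-\eta}\log N,\qquad\eta=\min(1/4,m/2).$$
*The constant depends on $\mu$ only through $C_0$ and $m$.*

*Proof.* Let $X=\sqrt{1+t}$. Split $\mu$ into its part outside $[-X,X]$ and $O(1+X/\ell)$ parts on intervals of length at most $\ell$. The map $T\mapsto\log\det(I+tT)$ is subadditive on positive operators.

The outer part contributes at most its trace, which is at most $tC_0X^{-m}$. On each interval, the Taylor basis centered at its midpoint has $|e_j|\le2^{-j}$. Hadamard's inequality bounds that interval's contribution by $\sum_j\log(1+t4^{-j})=O(\log^2(2+t))$. ∎

## B PROOF OF THM. 1: REDUCTION TO THE FITTING COST

Let $\mathbf f=(\sigma_f^\star f(x_i))_i$ and let $K$ be the exact kernel matrix. Put
$$W=I-(I+\rho\Phi\Phi^\top)^{-1},\qquad Z=\mathbf f^\top(I-W)\mathbf f.$$
Let $A_N,T_N$ denote $A,T$ under the empirical input measure, so that $\mathbf f^\top(I+\rho K)^{-1}\mathbf f=N\rho^\star A_N/t$. Choose $\delta>0$ with $1/(1+\eta)<1-2\delta$. We call $N^\delta\le t\le N^{1-\delta}$ the *window*.

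**Step 1: Features and noise.** We use Hoeffding's inequality and two further bounds.

- If $Y_r$ are i.i.d. $N\times N$ matrices with $0\preceq Y_r\preceq bI$ and $\mathbb EY_r\preceq I$, then $\Pr(\|R^{-1}\sum_rY_r-\mathbb EY_1\|>x)\le2Ne^{-Rx^2/3b}$ for $0<x\le1$ (Tropp, 2012).
- For fixed $0\preceq W\preceq I$, $\Pr(\varepsilon^\top W\varepsilon>2\operatorname{tr}W+3x)\le e^{-x}$ (Laurent and Massart, 2000).

Whp, $\max_i|x_i|$, $\|\mathbf f\|$, $\|\varepsilon\|$, and $R^{-1}\sum_r|\omega_r|$ are at most $N^C$. The matrices and forms in this step are then $N^C$-Lipschitz in $(t,\ell)$. A union bound over a net of polynomial size makes the following estimates uniform whp.

Following Avron et al. (2017), let $\Phi_r$ be the $r$th column and set
$$Y_r=R\rho\,(I+\rho K)^{-1/2}\Phi_r\Phi_r^\top(I+\rho K)^{-1/2}.$$
Given the inputs, $\mathbb EY_r\preceq I$ and $\operatorname{tr}Y_r\le2t$. Since $R\ge N$, in the window we get
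$$Z=(1+O(N^{-c}))\,N\rho^\star A_N/t.\tag{8}$$
Next, use concavity of $\log\det$, Hoeffding's inequality for $\operatorname{tr}Y_r$, and Lemma A.2 for the empirical measure. On the whole search range,
$$\operatorname{tr}W\le\log\det\Lambda\le\log\det(I+\rho K)+C\sqrt{(1+t)\log N}\le CE_t,$$
where $E_t=(1+t)^{1-\eta}\log N=o(N^{1-2\delta})$.

We have $Q-\|\varepsilon\|^2=Z+2\varepsilon^\top(I-W)\mathbf f-\varepsilon^\top W\varepsilon$. The middle term is conditionally Gaussian with variance at most $4Z$. Hence
$$Q-\|\varepsilon\|^2=Z+O\big(\sqrt{Z\log N}+E_t\big).\tag{9}$$
Hoeffding's inequality also gives $N^{-1}\sum_{r>k}d_r=1-k/R+O(N^{-1/3})$. Moreover, $\rho d_r\le2t/N$, and the first term of Eq. (1) lies in $[0,\log\det\Lambda]$. Thus
$$\mathrm{pen}\ge ct\ \text{ everywhere},\qquad\mathrm{pen}=(1+O(N^{-c}))\,\alpha t\ \text{ in the window}.\tag{10}$$

**Step 2: Inputs.** Condition on $f$. Almost surely it is nonzero and has all moments under $\mu$. Fix $(t,\ell)$ in the window, let $u$ attain $A$, and put $g=f-u$.

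The empirical objective $t\|f-\cdot\|_N^2+\|\cdot\|_\ell^2$ has Hessian at least $2I$. Its value at $u$ therefore exceeds $A_N$ by at most
$$\Big\|u-\frac tN\sum_ig(x_i)K_\ell(\cdot,x_i)\Big\|_\ell^2.$$
The vector inside has mean zero by optimality of $u$. So this excess has expectation at most $t^2\|g\|_\mu^2/N\le N^{-\delta}A$.

The value at $u$ has mean $A$ and variance at most $t^2N^{-1}\int g^4d\mu$. Since $u^2\le A$ pointwise, $g^2>4A+4N^{\delta/2}$ implies $|f|\ge|g|/2>N^{\delta/4}$. Consequently,
$$\int g^4d\mu\le(4A+4N^{\delta/2})A/t+C_fN^{-2}.$$
By Eq. (5), $A\ge\|f\|_\mu^2/2$, so the variance is at most $C_fN^{-\delta/2}A^2$. Together these bounds give
$$\mathbb E\big[\,|A_N/A-1|\;\big|\;f\,\big]\le C_fN^{-\delta/4}.\tag{11}$$

Cover the window by a geometric grid in $(t,\ell)$ with ratio $1+1/\log N$. It has polylogarithmic size, so whp $|A_N/A-1|\le1/\log N$ at every grid point. Let $\tilde\ell$ denote $\ell$ rounded down to the grid. By Eq. (4), throughout the window,
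$$A_N(t,\ell)\ge(1-C/\log N)\,A(t,\tilde\ell).\tag{12}$$

**Step 3: Minimizers.** For fixed $\ell<1$, Eq. (6) and Lemma A.2 give $\mathbb EA\le CE_t$. Taking $t=N^{1/(1+\eta)}$ shows that $\inf M\le N^{1-2\delta}$ whp.

Choose a point, depending only on $f$, where $M\le(1+1/N)\inf M$. By Eq. (5), it lies in the window whp. Eqs. (8)–(11) and $\|\varepsilon\|^2=N(1+O(N^{-1/3}))$ then give
$$\mathcal L(\hat t,\hat\ell)\le(1+C/\log N)\inf M.$$
By Eqs. (9) and (10), both $\hat t$ and $Z(\hat t,\hat\ell)$ are therefore $O(N^{1-2\delta})$. Since $Z\ge\|\mathbf f\|^2/(1+2t)$, the estimate $\hat t$ lies in the window. Eqs. (8)–(10) and (12) now give $\mathcal L(\hat t,\hat\ell)\ge(1-C/\log N)M(\hat t,\tilde\ell)$. ∎

## C PROOFS OF THMS. 2 AND 3: UNBOUNDED INPUTS

In each case we find a scale $X(t)\to\infty$, regularly varying with index $1-\vartheta\in[0,1)$, and a continuous function $G:(0,\infty)\to(0,\infty]$ such that
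$$A(t,\ell)/X(t)\to G(\ell)\quad(\ell<1),\qquad\liminf_{t\to\infty}A(t,\ell)/X(t)\ge G(\ell)\quad(\ell\ge1).\tag{13}$$
The second statement means that $A/X$ exceeds any number below $G(\ell)$ whp.

### C.1 Gaussian Tails

First let $\mu=\mathcal N(0,s^2)$. Under the isometry of App. A, $T$ has integral kernel
$$\tfrac1{2\pi}\sqrt{\kappa_\ell(\omega)\kappa_\ell(\omega')}\,e^{-s^2(\omega-\omega')^2/2}.$$
Compare this with Eq. (7) at $z=e^{-2\theta}$, where $\sinh\theta=\ell/2s$. The eigenvectors are the $e_j$ with $\tau=\tanh\theta$, and the eigenvalues are $\lambda_j=(1-e^{-2\theta})e^{-2\theta j}$, as in Zhu et al. (1998).

With $n=\lfloor\log t/2\theta\rfloor$, the operator $\Pi-P_n$ therefore has bounded trace norm. Eq. (6) and Lemma A.1 give Eq. (13) for $\ell<1$, with
$$X=\sqrt{\log t},\qquad\vartheta=1,\qquad G(\ell)=\big[\pi(1-\ell^2)\,\theta\tanh\theta\big]^{-1/2}.$$
Since $G\to\infty$ as $\ell\uparrow1$, Eq. (4) allows $G=\infty$ for $\ell\ge1$.

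For general $p$ and any $s_-<s<s_+$, the density lies between constant multiples of the normal densities with scales $s_-$ and $s_+$. The cost increases with the measure $t\mu$, and constant multiples of $t$ do not affect the limit. Letting $s_\pm\to s$ proves Eq. (13).

The equation $G'=0$ is Eq. (3). Its left side increases from $0$ to $\infty$ in $\ell$. Its right side decreases from $2$ to $0$ in $\theta$. This gives a unique minimizer and the stated dependence on $s$.

### C.2 Heavy Tails

In case (a), put $X=(\log t/a)^{1/\beta}$ and $\vartheta=1$. Let $\lambda(z)=0$ for $|z|<1$ and $\lambda(z)=\infty$ for $|z|>1$. In case (b), put $X=t^{1/(\nu+1)}$, $\vartheta=\nu/(\nu+1)$, and $\lambda(z)=|z|^{\nu+1}/a$.

Then $1/(tp(Xz))\to\lambda(z)$ locally uniformly, except at $|z|=1$ in case (a). Define
$$F(\lambda)=\frac1{2\pi}\int\frac{\kappa_1}{\kappa_\ell+\lambda}\,d\omega,\qquad G(\ell)=\int F(\lambda(z))\,dz.$$
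Integrating over $z$ first gives
$$G(\ell)\propto\int\kappa_1\kappa_\ell^{-\vartheta}\,d\omega\propto\ell^{-\vartheta}(1-\vartheta\ell^2)^{-1/2},$$
with $G=\infty$ when $\vartheta\ell^2\ge1$. Its unique minimizer is $(1+\vartheta)^{-1/2}$, the value claimed in Thm. 3.

To prove Eq. (13), fix finitely many adjacent bounded intervals, and let $I_i$ be their dilations by $X$.

**Lower bound.** Completing two squares shows that, for every compactly supported $v\in L^2$,
$$A\ge2\int fv-\int\frac{v^2}{tp}-\iint v(x)K_\ell(x,x')v(x').$$
Choose constants $\lambda_i>0$ with $\lambda_i\ge\sup_{I_i}1/(tp)$ for large $t$. Let $g_i$ be the stationary process obtained by applying the filter $(\kappa_\ell+\lambda_i)^{-1}$ to $f$. Take $v=\sum_i1_{I_i}g_i$.

Since $K_\ell*g_i+\lambda_ig_i=f$, the right side is at least $\sum_i\int_{I_i}fg_i$, up to endpoint terms of bounded expected size. By the ergodic theorem, this sum is $\sum_i|I_i|F(\lambda_i)+o_P(X)$. Refining the partition and exhausting $\{\lambda<\infty\}$ gives the lower bound for every $\ell$.

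**Upper bound for $\ell<1$.** Now choose constants $0\le\lambda_i\le\inf_{I_i}1/(tp)$, with $\lambda_i=0$ on a central interval. In case (a), use the single interval $[-(1+\delta)X,(1+\delta)X]$ for a small $\delta>0$.

On $I_i$, let $\psi$ equal $f$ filtered by $\sqrt{\kappa_\ell}/(\kappa_\ell+\lambda_i)$, and let $\psi=0$ elsewhere. This filter gives finite variance even at $\lambda_i=0$, because $\ell<1$. Let $u$ be $\psi$ filtered by $\sqrt{\kappa_\ell}$, so that $\|u\|_\ell^2=\int\psi^2$.

Apart from endpoint effects, the expected cost per unit length is at most $F(\lambda_i)$ on $I_i$, and is $tp$ outside the intervals. The last filter is a Gaussian convolution. So at distance $d$ from the nearest endpoint, it changes $\mathbb E(f-u)^2$ by at most $Ce^{-cd^2}$.

Within a small multiple of $X$ from the endpoints, $tp$ is bounded. The total endpoint error is therefore $O(1+te^{-cX^2})$, which is $O(1)$ because $X^2/\log t\to\infty$.

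Let $\delta\to0$ in case (a), and refine and extend the partition in case (b). This gives $\limsup\mathbb EA/X\le G$. Since $A\ge0$, combining it with the lower bound proves Eq. (13).

### C.3 Convergence of the Minimizer

Fix $\ell_0\le\bar\ell$. In all three cases, $1/(tp)\le\ell_0$ on $|x|\le c\ell_0^{1-\vartheta}X$ for large $t$. Eq. (5) and the ergodic theorem give, whp,
$$\inf_{\ell\le\ell_0}A(t,\ell)\ge c\,\ell_0^{-\vartheta}X(t),\tag{14}$$
with $c$ independent of $\ell_0$.

Let $t_N\to\infty$ solve $t_N^2=NX(t_N)$. It suffices to consider subsequences along which $\alpha$ converges. By Eq. (13),
$$M(vt_N,\ell)/t_N\to\rho^\star v^{-\vartheta}G(\ell)+\alpha v$$
for $\ell<1$, and the corresponding lower bound holds for $\ell\ge1$.

By Thm. 1, $\hat v=\hat t/t_N$ is bounded above whp. Because $A/t$ decreases in $t$, Eq. (14) then bounds both $\tilde\ell$ and $\hat v$ away from zero. On the remaining compact set, Eq. (4) transfers the lower bounds from a fine finite grid to all points. Hence $\tilde\ell$, and with it $\hat\ell$, converges to the minimizer of $G$. ∎

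## D PROOF OF THM. 4: BOUNDED INPUTS

By stationarity, we may take the support to be $[-a,a]$. Put
$$b=a/\ell,\qquad\lambda_j=(b^2/4)^j/j!,\qquad n=n(t,\ell)=\min\{j:t\lambda_j\le1\}.$$

**Lemma D.1 (Fitting cost on an interval).** *Fix $\ell_2<1$. If $\ell\le\ell_2$ and $\ell^2\log t$ is large enough, then*
$$\mathbb E\bigg(A\Big/\sqrt{\frac{2n}{\pi(1-\ell^2)}}-1\bigg)^2\le C(\ell^2\log t)^{-1/4}.$$

*Proof.* From $\log t\le n\log(4n/b^2)\le4n^2/b^2$, we get
$$b/\sqrt n\le C(\ell^2\log t)^{-1/4}.\tag{15}$$
So $\Delta=\lceil10b\sqrt n\rceil$ is a small fraction of $n$. We show that, in the Taylor basis, $\Pi$ keeps the modes below $n-2\Delta$ and drops those above $n+\Delta$.

**Change of basis.** Let $z=x/\ell$. Let $\pi_j$ be the monic Legendre polynomials on $[-b,b]$, and put $v_j=e^{-z^2/2}\pi_j(z)/\sqrt{j!}$. The mean square of $\pi_j$ on this interval is within constant factors of $(b/2)^{2j}$. Hence, for finite sums,
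$$ce^{-b^2}\sum_j\lambda_jw_j^2\le\Big\|\sum_jw_jv_j\Big\|_\mu^2\le C\sum_j\lambda_jw_j^2.\tag{16}$$
Define upper triangular matrices
$$B_h(i,j)=\frac{h^{j-i}}{(j-i)!}\sqrt{\frac{j!}{i!}}\qquad(j\ge i).$$
The binomial theorem gives $B_bB_b=B_{2b}$.

The coefficient of $z^i$ in $\pi_j$ has modulus at most $\binom jib^{j-i}$, because all roots lie in $[-b,b]$. The coefficient of $\pi_i$ in $z^j$ obeys the same bound, because Rodrigues' formula makes it a weighted average of $\binom jiz^{j-i}$. So both changes of basis between $(e_j)$ and $(v_j)$ are dominated entrywise by $B_b$.

For $i\le n$,
$$\sum_{j\ge i}e^{j-i}B_{2b}(i,j)\le\sum_{d\ge0}\frac{(2eb\sqrt{n+d})^d}{d!}\le e^{8b\sqrt n}.$$
Indeed, the terms with $d\le n$ sum to at most $e^{2\sqrt2eb\sqrt n}$, and each later term is at most $2^{-d}$. Therefore
$$\sum_{j\ge i+\Delta}B_{2b}(i,j)\le e^{-2b\sqrt n}\qquad(i\le n).\tag{17}$$
Since $b\ge a$, this is smaller than any negative power of $n$.

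**High modes.** We have $\Pi_{jj}=\min_u\{t\|e_j-u\|_\mu^2+\|u\|_\ell^2\}$. For $j\ge n+\Delta$, expand $e_j$ in the $v_m$, and let $u$ be the part with $m<n$. Then $\|u\|_\ell\le\sum_{i<n}B_{2b}(i,j)$.

For $m\ge n$, we have $\sqrt{t\lambda_m}\le(b/2)^{m-n}\sqrt{n!/m!}\le B_b(n,m)$. So Eq. (16) gives $\sqrt t\,\|e_j-u\|_\mu\le CB_{2b}(n,j)$. By Eq. (17),
$$\sum_{j\ge n+\Delta}\Pi_{jj}\le1.\tag{18}$$

**Low modes.** We have $1-\Pi_{ii}=\sup\langle u,e_i\rangle_\ell^2$, taken over finite sums $u=\sum_mw_mv_m$ with $\|u\|_\ell^2+t\|u\|_\mu^2\le1$. Any such $u$ satisfies both
$$|w_m|\le Ce^{b^2/2}(t\lambda_m)^{-1/2}\qquad\text{and}\qquad|w_m|\le\sum_jB_b(m,j).$$

We claim that $t\lambda_m\ge e^{2\Delta}$ for $m<n-\Delta$. By log-concavity of $\lambda_m$, it suffices to check the two endpoints. At $m=0$, we have $t>1/\lambda_{n-1}\ge e^n$. At $m=n-1-\Delta$, use $t\lambda_{n-1}>1$ and $\lambda_{j-1}/\lambda_j=4j/b^2\ge e^2$ for $j\ge n/2$.

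Apply the first bound on $w_m$ for $m<n-\Delta$, and the second otherwise. For $i<n-2\Delta$, this gives
$$|\langle u,e_i\rangle_\ell|\le Ce^{8b\sqrt n+b^2/2-\Delta}+\sum_{j\ge n-\Delta}B_{2b}(i,j)\le Ce^{-b\sqrt n}.$$
Hence
$$\sum_{i<n-2\Delta}(1-\Pi_{ii})\le1.\tag{19}$$

**Conclusion.** Insert $I=P_{n+\Delta}+(I-P_{n+\Delta})$ between the factors of $\Pi^{1/2}\Gamma^{1/2}$. Likewise insert $I=\Pi+(I-\Pi)$ between the factors of $P_{n-2\Delta}\Gamma^{1/2}$. The Hilbert–Schmidt triangle inequality and Eqs. (18)–(19) give
$$\sqrt{\operatorname{tr}(\Gamma P_{n-2\Delta})}-\ell^{-1/2}\le\sqrt{\operatorname{tr}(\Gamma\Pi)}\le\sqrt{\operatorname{tr}(\Gamma P_{n+\Delta})}+\ell^{-1/2}.$$
By Lemma A.1 and Eq. (6), the squared relative bias and the relative variance of $A$ are both $O(b/\sqrt n)$. Eq. (15) finishes the proof. ∎

**Proof of Thm. 4.** Put $L=\log\log N$ and $t_\pm=\sqrt N(\log N)^{\pm1}$. Lemma D.1 gives $M(\sqrt N,1/2)=O_P(\sqrt{N\log N})$. By Thm. 1 and Eq. (5), $\hat t\in[t_-,t_+]$ whp.

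Monotonicity in $t$ and the AM–GM inequality give
$$M(\hat t,\tilde\ell)\ge2\sqrt{\alpha N\rho^\star A(t_-,\tilde\ell)},\qquad\inf M\le2\sqrt{\alpha N\rho^\star A(t_+,L^{-1/2})}.$$
For the second bound, take $t=\sqrt{N\rho^\star A(t_+,L^{-1/2})/\alpha}$, which is below $t_+$ whp. Thm. 1 therefore implies
$$A(t_-,\tilde\ell)\le(1+o(1/L))\,A(t_+,L^{-1/2}).\tag{20}$$

Stirling's formula gives $n\log(4n\ell^2/(ea^2))=\log t+O(\log n)$. Let $n_0=n(\sqrt N,1)\sim\log N/(2L)$. For $t=t_\pm$, it follows that
$$\frac n{n_0}=1+\frac{\log\ell^{-2}+o(1)}L\ \text{ uniformly on }[1/L,1],\qquad\frac n{n_0}\to2\ \text{ at }\ell=(\log N)^{-1/4}.\tag{21}$$
Also, $n$ decreases in $\ell$.

Define $\Psi(\ell)=\pi A(t_-,\ell)^2/(2n_0)$. By Lemma D.1 and Eqs. (20)–(21),
$$\Psi(\tilde\ell)\le1+\frac{\log L+1+o_P(1)}L.\tag{22}$$
Let $\ell_1=L^{1/4}(\log N)^{-1/2}$, and choose $\ell_2<1$ with $\ell_2^2/(1-\ell_2^2)=2\bar\ell^2$. We bound $\Psi$ from below on four ranges.

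1. **$\ell\le\ell_1$.** Eq. (5) gives $A\ge c\ell_1^{-1}\int_{-a}^af^2$, so $\Psi\to\infty$ uniformly.

2. **$\ell_1\le\ell\le(\log N)^{-1/4}$.** Use a geometric grid of ratio $1.1$. The bounds in Lemma D.1 sum to $O(L^{-1/8})$ over the grid, so whp every relative error is below $0.1$. Eqs. (4) and (21) give $\Psi\ge(0.9/1.1)^2(2-o(1))>1.3$.

3. **$\ell\ge\ell_2$.** Eq. (4) gives $\Psi(\ell)\ge(\ell_2/\bar\ell)^2\Psi(\ell_2)\to2$.

4. **$(\log N)^{-1/4}\le\ell\le\ell_2$.** Use a grid of ratio $1+L^{-2}$, which has $O(L^3)$ points. By Chebyshev's inequality, every relative error is below $L^{-2}$, except with probability $O(L^7(\log N)^{-1/8})$. By Eq. (4), uniformly on this range,
$$\Psi(\ell)\ge(1+\ell^2)\,(n/n_0)\,(1-o(1/L)).$$

Eq. (22) excludes the first three ranges. It also excludes $\ell<1/L$ in the fourth, where $\Psi\ge1+(2\log L-o(1))/L$. On what remains, set $v=L\ell^2$. Then
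$$\Psi(\ell)\ge1+\frac{\log L+v-\log v-o(1)}L.$$
The function $v-\log v$ diverges at $0$ and $\infty$, and attains its minimum $1$ only at $v=1$. Comparing with Eq. (22) gives $L\tilde\ell^2\to1$, and hence $L\hat\ell^2\to1$. ∎

## E PROOF OF THM. 6: FULL-RANK CONSISTENCY

Hoeffding's inequality and the net of App. B give $\|\Phi\Phi^\top-K\|\le CN\sqrt{\log N/R}$, uniformly whp. Since $R\ge N^5$, replacing $\Phi\Phi^\top$ by $K$ changes $\mathcal L$ by $o(1)$. We make this replacement in $Q$, $W$, $Z$, and the penalty.

By concavity and App. C.1, $\mathbb E\operatorname{tr}W\le\operatorname{tr}\Pi=O(\log N)$ for fixed $\ell$ and $t=O(N)$. The matrix $K/\ell$ decreases in $\ell$ in the positive semidefinite order, so $\operatorname{tr}W=O_P(\log N)$ uniformly. The noise bounds of App. B then give, uniformly,
$$\mathcal L\ge c\min(Z,N)+\log\det(I+tT_N)-O_P(\log N).$$
App. C.1 also gives $\log\det(I+tT)\sim(\log t)^2/(4\theta(\ell))$, where $\theta$ increases in $\ell$.

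At the true parameters, $\mathbb EZ=\mathbb E\operatorname{tr}W$. By concavity, $\log\det(I+tT_N)$ exceeds $\log\det(I+tT)$ by at most $\operatorname{tr}((I+tT)^{-1}tT_N)=O_P(\log N)$. So
$$\min\mathcal L\le(1+o_P(1))\,(\log N)^2/(4\theta(1)).$$
Fix $\ell_-<1<\ell_+$, and choose $\delta\in(0,1/2)$ with $(1-\delta)^2/\theta(\ell_-)>1/\theta(1)$. Whp, $\mathcal L$ exceeds this upper bound on each of three regions.

1. **$t\le N^{1-\delta}$.** Here $Z\ge\|\mathbf f\|^2/(1+t)\ge N^{\delta/2}$.

2. **$t\ge N^{1-\delta}$ and $\ell\le\ell_-$.** The log determinant is at least its value at $(t',\ell_-)$, where $t'=cN^{1-\delta}$. At that point,
$$\mathbb E\big\|(I+t'T)^{-1/2}\,t'(T_N-T)\,(I+t'T)^{-1/2}\big\|_{\rm HS}^2\le t'\operatorname{tr}\Pi/N\to0.$$
Hence $I+t'T_N\succeq\frac12(I+t'T)$ whp. Comparing the leading eigenvalues gives $\log\det(I+t'T_N)\ge((1-\delta)^2-o(1))(\log N)^2/(4\theta(\ell_-))$.

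3. **$t\ge N^{1-\delta}$ and $\ell\ge\ell_+$.** By Eqs. (4) and (11), $Z\ge cA(\sqrt N,\ell_+)$ whp. At $\ell_+$, take the last index $j$ with $\sqrt N\lambda_j\ge1$, so that $j\asymp\log N$. Then $A\ge\frac12(\langle f,e_j\rangle_\mu/\lambda_j)^2$. By Jensen's inequality, the Gaussian variable in parentheses has variance
$$\int\frac{\kappa_1}{\kappa_{\ell_+}}\,\zeta h_j(\zeta\omega)^2\,d\omega\ge\ell_+^{-1}e^{(\ell_+^2-1)j/(2\zeta^2)}\ge N^c.$$
So $Z$ exceeds a positive power of $N$ whp.

Thus $\hat\ell\in(\ell_-,\ell_+)$ whp. ∎
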